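\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\hat}{\widehat}

\title{Density estimation for growing dimension:\\
a corrected minimax rate with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McDonald (2017) states that the minimax $L^p$ risk over a Nikol'skii
class of densities on $\R^d$ has order $(d^d/n^\beta)^{1/(2\beta+d)}$,
with constants independent of $d$. This cannot be proved as stated,
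because the lower bound is too large by a factor of order $d$. We give
a short proof that the correct order is $n^{-\beta/(2\beta+d)}$,
uniformly in $n,d\geq1$, for every $\beta>1$ and $2\le p<\infty$. We
also prove the stated upper bound for kernel estimators under two
further conditions on the kernel, and show that neither can be
dropped. Consistent estimation is possible exactly when $d=o(\log n)$.
\end{abstract}

\section{Introduction}

A density with $\beta$ derivatives on $\R^d$ can be estimated from $n$
observations with error of order $n^{-\beta/(2\beta+d)}$. This is the
textbook form of the curse of dimensionality, but it conceals a
constant depending on $d$. When the dimension increases along with the
sample size, that constant becomes part of the rate.
\citet{McDonald2017} took up this question. He concluded that the rate
acquires a factor $d^{d/(2\beta+d)}$, which is of order $d$.

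The aim of this paper is a simpler proof of that result. One part of
it, the extra factor in the lower bound, turns out to be false, and
Section~\ref{sec:main} refutes it in a few lines. We therefore prove a
corrected theorem. It covers the same classes and losses, has matching
bounds, and needs no minimum sample size.

One observation keeps the proofs short. The stochastic error at
bandwidth $h$ is governed by $nh^d$, so a loss of $B^d$ in that term
is repaired by multiplying $h$ by a constant. Likelihood ratios,
variances and covering numbers may thus be bounded crudely. Only the
smoothness calculations need care about $d$.

After fixing notation and reviewing earlier work, we state the results
in Section~\ref{sec:main}. Section~\ref{sec:lower} proves the lower
bound and Section~\ref{sec:upper} the upper bounds.
Section~\ref{sec:discussion} compares the arguments with the original
ones and explains the conditions on the kernel.

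\subsection{The Minimax Framework}

Let $X_1,\dots,X_n$ be independent with density $f$ in a class $\N$.
We compare the minimax risk
\[
R_{nd}=\inf_{\hat f}\sup_{f\in\N}\E_f\norm{\hat f-f}_p
\]
with the two candidate rates
\[
r_{nd}=n^{-\beta/(2\beta+d)}\qquad\text{and}\qquad
\psi_{nd}=(d^d/n^\beta)^{1/(2\beta+d)}.
\]
Since $2\log d\le d$, they satisfy
$e^{-\beta}d\,r_{nd}\le\psi_{nd}\le d\,r_{nd}$.

\subsection{Model and Notation}

Fix $\beta>1$, $p\in[2,\infty)$ and $C>0$, and let $\ell$ be the
integer with $\ell<\beta\le\ell+1$. We write $D^s$ for the weak
derivative with multi-index $s$, and $\partial_j$ for the derivative
along the coordinate vector $e_j$. The letters $a,A,B$ denote positive
constants which may change between statements. They depend only on
$\beta,p,C$ and on the univariate kernel $G$ when one is given, never
on $n$ or $d$.

\begin{definition}[Nikol'skii class]
The class $\N=\N_p(\beta,C)$ consists of the probability densities $f$
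on $\R^d$ with $[f]\le C$, where
\[
[g]=\max_{|s|=\ell}\ \sup_{t\neq0}
\frac{\norm{D^sg(\cdot+t)-D^sg}_p}{\norm{t}_1^{\beta-\ell}}.
\]
\end{definition}

This is McDonald's class. His definition does not say for which $s$
the bound is imposed, but $|s|=\ell$ is the standard reading and the
one used in his bias calculation. Imposing it also for $s=0$, with
exponent $\beta>1$, would force $f$ to be constant and leave the class
empty.

\subsection{Parzen--Rosenblatt Kernel Estimator}

Let $P_n$ be the empirical measure and put $K_h=h^{-d}K(\cdot/h)$. The
kernel estimator is $\hat f_h=K_h*P_n$, and its mean is $K_h*f$.

\begin{definition}
A \emph{product kernel of order $\beta$} is $K(x)=\prod_jG(x_j)$,
where $\int(1+|u|^\beta)|G(u)|\,du<\infty$, $\int G=1$, and
$\int u^kG(u)\,du=0$ for $1\le k\le\ell$. We denote by $\rho$ the
operator norm of convolution with $G$ on $L^p(\R)$.
\end{definition}

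We have $1\le\rho\le\norm G_1$. In particular $\rho=1$ for nonnegative
kernels, such as the Gaussian and Epanechnikov kernels. For every
$\beta$ there is a bounded choice of $G$: take the polynomial on
$[0,1]$ that represents evaluation at $0$ on polynomials of degree at
most $\ell$.

\subsection{Related Work}

For fixed $d$ the rate is classical; see \citet{BH1979},
\citet{HI1990}, \citet{Tsybakov2009} and \citet{GL2014}. The closest
work for growing $d$ is \citet{McDonald2017}, and we know of no
earlier correction to it. In approximation theory, \citet{KMU2016}
show that the best $L^2$ approximation of rank $N\ge2^d$ on the unit
ball of $H^s(\mathbb T^d)$ has error of order $d^{-s/2}N^{-s/d}$.
Their gain in $d$ and ours have the same source: a ball of radius
$\sqrt d$ contains only $e^{O(d)}$ frequencies.

Our tools are borrowed. The lower bound uses the method of
\citet{Assouad1983}. Nonnegative bumps whose mass is taken from a base
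density appear in \citet{GL2022}. Treating the bias one coordinate at
a time is standard in anisotropic problems \citep{KLP2001}, and so is
the use of Rosenthal's inequality for the variance. Our optimal
estimator is a minimum distance estimator in the spirit of
\citet{Yatracos1985}. Its analysis by interpolation between a weak
norm and a smoothness norm follows \citet{Nemirovski1985}; see also
\citet{GLM2018}. We pass from $L^2$ to $L^p$ by the power map of
\citet{Mazur1929}, as \citet{Matousek1997} did for Poincar\'e
inequalities and \citet{HM2015} did for coverings.

\section{Main results}\label{sec:main}

McDonald's Theorem~3 asserts that $R_{nd}\ge a\psi_{nd}$ for every $d$
and all $n$ above a finite threshold $n^*(d)$. His constant is a fixed
multiple of $\kappa^{-\beta}$, where $\kappa$ is declared independent
of $n$ and $d$.

\paragraph{A counterexample.}
Take $p=\beta=2$. For $f\in\N$, the difference quotients of
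$\partial_jf$ have norm at most $C$. Hence
$\norm{\partial_j^2f}_2\le C$ and $\norm{\Delta f}_2\le Cd$. Let $K$
be the function whose Fourier transform is the indicator of
$\{\norm\xi_2^2\le d\}$. Plancherel's theorem gives
\[
\norm{K_h*f-f}_2\le\frac{h^2}{d}\norm{\Delta f}_2\le Ch^2,
\qquad
\norm K_2^2\le\frac1{(2\pi)^d}\int e^{(d-\norm\xi_2^2)/2}\,d\xi
=\Big(\frac e{2\pi}\Big)^{d/2}\le1.
\]
The integrated variance of $\hat f_h$ is at most
$\norm K_2^2/(nh^d)$. With $h=n^{-1/(4+d)}$ we obtain, for all $n$ and
$d$,
\[
R_{nd}\le(C+1)\,r_{nd}\le\frac{e^2(C+1)}{d}\,\psi_{nd}.
\]
For large $d$ this contradicts the assertion, whatever the threshold.

\medskip
The correct lower bound is the following.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $n,d\ge1$, we have $R_{nd}\ge a\,r_{nd}$.
\end{theorem}

Next comes the upper bound for product kernels, at McDonald's
bandwidth.

\begin{theorem}[Upper bound for kernels]\label{thm:kernel}
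Let $K$ be a product kernel of order $\beta$ with $G\in L^p$. There
are constants $A,B$ such that, for all $n,d\ge1$ and
$h=B^2(d^2n)^{-1/(2\beta+d)}$,
\[
\sup_{f\in\N}\E_f\norm{\hat f_h-f}_p\le A\rho^{d-1}\psi_{nd}.
\]
\end{theorem}

When $\rho=1$, this is the conclusion of McDonald's Theorem~4,
uniformly in $d$. For other kernels it is that conclusion with a
constant depending on $d$. Section~\ref{sec:discussion} shows that the
uniform statement fails if either $G\in L^p$ or $\rho=1$ is omitted.

A different estimator closes the gap between the two theorems.

\begin{theorem}[Matching upper bound]\label{thm:upper}
For all $n,d\ge1$, we have $R_{nd}\le A\,r_{nd}$.
\end{theorem}

\begin{corollary}
For all $n,d\ge1$, we have $a/d\le R_{nd}/\psi_{nd}\le A/d$. If
$d=d(n)$, then $R_{nd}\to0$ if and only if $d=o(\log n)$.
\end{corollary}

Both statements are immediate from Theorems~\ref{thm:lower}
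and~\ref{thm:upper}. Thus, for every $\beta,p,C$, McDonald's lower
bound holds with a constant of order $1/d$ and with none of larger
order. The corollary also widens the range
$d=o(\log n/\log\log n)$ in which his Corollary~5 asserts that a
consistent estimator exists.

\section{Lower bound for density estimation}\label{sec:lower}

We group small cubes into pairs, hide one bump in each pair, and show
that the data cannot reliably tell which cube holds it. The bumps are
nonnegative, so we never have to compare their height with the base
density.

If $g$ is smooth and $\norm{D^sg}_p\le\delta\lambda^{|s|}$ for
$|s|\le\ell+1$, then
\begin{equation}\label{eq:smooth}
[g]\le2\delta\lambda^\beta .
\end{equation}
Indeed, for $|s|=\ell$ we have
$\norm{D^sg(\cdot+t)-D^sg}_p\le\delta\lambda^\ell\min(2,\lambda\norm t_1)
\le2\delta\lambda^\ell(\lambda\norm t_1)^{\beta-\ell}$.

\paragraph{The densities.}
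Let $\varphi$ be the standard normal density, and let $\gamma$ be a
smooth density supported in $(0,1)$. Choose $L$ so that
$\norm{u^{(k)}}_p\le L^k\norm u_p$ for $u\in\{\varphi,\gamma\}$ and
$k\le\ell+1$. Norms of products factor, so in every dimension
\begin{equation}\label{eq:product}
g(x)=\prod_iu(\lambda x_i)\quad\text{satisfies}\quad
\norm{D^sg}_p\le(L\lambda)^{|s|}\norm g_p,\qquad |s|\le\ell+1.
\end{equation}

Let $f_0$ be the $N(0,\sigma^2I)$ density, where $\sigma\ge1$ and
$2(L/\sigma)^\beta\le C/2$. Since $\norm{f_0}_p\le1$,
\eqref{eq:smooth} and \eqref{eq:product} give $[f_0]\le C/2$. On
$Q=[0,1]^d$ we have $f_0\ge b^d$, where $b=\varphi(1/\sigma)/\sigma<1$.

Choose an even integer $m$ and a number $\delta$ with
\[
2n^{1/(2\beta+d)}\le bm\le4n^{1/(2\beta+d)},\qquad
\delta=\min\Big(\frac12,\frac{C}{4L^\beta}\Big)m^{-\beta}.
\]
Cut $Q$ into cubes of side $1/m$ and group them into $M=m^d/2$ pairs.
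A vector $\omega\in\{0,1\}^M$ selects one cube from each pair. Put a
translate of $\prod_i\gamma(mx_i)$ in each selected cube, and let
$g_\omega$ be their sum, scaled so that $\norm{g_\omega}_p=\delta$.
The supports are disjoint, so \eqref{eq:smooth} and \eqref{eq:product}
give $[g_\omega]\le2\delta(Lm)^\beta\le C/2$. The mass
$\mu=\int g_\omega$ does not depend on $\omega$. As $Q$ has volume
one, $\mu\le\norm{g_\omega}_2\le\delta\le1/2$. Therefore
\[
f_\omega=(1-\mu)f_0+g_\omega\in\N .
\]

\paragraph{Separation of alternatives.}
The $p$th power of each bump has integral $\delta^p/M$. If $H$ is the
Hamming distance, then
\begin{equation}\label{eq:sep}
\norm{f_\omega-f_{\omega'}}_p
=\delta\big(2H(\omega,\omega')/M\big)^{1/p}
\ge\delta H(\omega,\omega')/M .
\end{equation}

\paragraph{The likelihood ratio.}
Suppose $H(\omega,\omega')=1$. The square of each bump has integral at
most $\delta^2/M$, and $f_{\omega'}\ge b^d/2$ on $Q$. Hence
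\[
\chi^2:=\int\frac{(f_\omega-f_{\omega'})^2}{f_{\omega'}}
\le\frac{4\delta^2}{b^dM}\le\frac{2}{(bm)^{2\beta+d}}\le\frac1{4n}.
\]
By Cauchy--Schwarz, the two joint densities of the sample satisfy
\[
\norm{f_\omega^{\otimes n}-f_{\omega'}^{\otimes n}}_1^2
\le(1+\chi^2)^n-1<1.
\]
So $\int\min(f_\omega^{\otimes n},f_{\omega'}^{\otimes n})\ge1/2$, and
the two error probabilities of any test between $\omega$ and $\omega'$
sum to at least $1/2$.

\paragraph{Completing the result.}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $\omega$ uniformly. Given an estimator $\hat f$, let
$f_{\hat\omega}$ be the member of our family nearest to it in $L^p$.
Then $\norm{f_{\hat\omega}-f_\omega}_p\le2\norm{\hat f-f_\omega}_p$.
Conditionally on the other coordinates of $\omega$, the bit
$\hat\omega_j$ is a test between two neighbors, so it is wrong with
probability at least $1/4$. Thus $\E H(\hat\omega,\omega)\ge M/4$, and
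\eqref{eq:sep} gives
$\E\norm{\hat f-f_\omega}_p\ge\delta/8\ge a\,r_{nd}$.
\end{proof}

\section{Upper bounds from kernels}\label{sec:upper}

Smoothness enters only through Taylor's formula along a coordinate
axis:
\begin{equation}\label{eq:taylor}
\Big\lVert g(\cdot+te_j)-\sum_{k=0}^\ell\frac{t^k}{k!}\partial_j^kg
\Big\rVert_p\le[g]\,|t|^\beta,\qquad t\in\R.
\end{equation}
This holds because the remainder is $t^\ell/\ell!$ times a weighted
average, over $\tau\in[0,1]$, of
$\partial_j^\ell g(\cdot+\tau te_j)-\partial_j^\ell g$.

\begin{lemma}[Bias]\label{lem:bias}
If $f\in\N$ and $K$ is a product kernel of order $\beta$, then
$\norm{K_h*f-f}_p\le Ad\rho^{d-1}h^\beta$.
\end{lemma}

\begin{proof}
Let $T_jf=\int G(u)f(\cdot-hue_j)\,du$. Integrating the Taylor
remainder in \eqref{eq:taylor} against $G$ gives
$\norm{T_jf-f}_p\le Ch^\beta\int|u|^\beta|G(u)|\,du$. Each $T_j$ has
norm at most $\rho$, and
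$K_h*f-f=\sum_{j=1}^dT_1\cdots T_{j-1}(T_jf-f)$.
\end{proof}

Take $h=1$ and one fixed bounded $G$. Since
$\norm{K*f}_p\le\norm G_p^d$, the lemma yields the crude bound
\begin{equation}\label{eq:crude}
\norm f_{p/2}\le\max(\norm f_1,\norm f_p)\le B^d,\qquad f\in\N.
\end{equation}

We bound the variance for a finite family $\K$ of kernels, so that one
lemma serves both upper bounds. For a function or finite signed
measure $\nu$, define the seminorm
\[
\norm\nu_{\K,h}=\Big\lVert\max_{K\in\K}|K_h*\nu|\Big\rVert_p .
\]
We use two standard moment inequalities. Khintchine's inequality says
that $(\E|\sum_i\varepsilon_ic_i|^k)^{1/k}\le(k\sum_ic_i^2)^{1/2}$ for
independent random signs $\varepsilon_i$ and $k\ge2$. The inequality
of \citet{Rosenthal1970} says that
$\E(\sum_{i\le n}Y_i)^q\le A_q\{n\E Y_1^q+(n\E Y_1)^q\}$ for i.i.d.\
$Y_i\ge0$ and $q\ge1$.

\begin{lemma}[Variance]\label{lem:var}
Suppose $|K|\le F$ for all $K\in\K$, and that $\log|\K|$, $\norm F_2$
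and $\norm F_p$ are at most $B_0^d$. There is
$B=B(B_0,\beta,p,C)\ge2$ such that, whenever $f\in\N$ and $nh^d\ge1$,
\[
\E_f\norm{P_n-f}_{\K,h}\le B^d(nh^d)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Fix $x$. Put $S_K=\sum_i\varepsilon_iK_h(x-X_i)$, $Y_i=F_h(x-X_i)^2$
and $k=p+\log|\K|$. Given the data, Khintchine's inequality yields
\[
\big(\E_\varepsilon\max_K|S_K|^p\big)^{1/p}
\le\Big(\sum_K\E_\varepsilon|S_K|^k\Big)^{1/k}
\le e\Big(k\sum_iY_i\Big)^{1/2}.
\]
By symmetrization and Rosenthal's inequality,
\[
\E\max_K|K_h*(P_n-f)(x)|^p\le\Big(\frac2n\Big)^p\E\max_K|S_K|^p
\le Ak^{p/2}\Big\{\frac{(F_h^p*f)(x)}{n^{p-1}}
+\frac{(F_h^2*f)(x)^{p/2}}{n^{p/2}}\Big\}.
\]
Integrating in $x$ and using Young's inequality gives
\[
\E\norm{P_n-f}_{\K,h}^p\le Ak^{p/2}
\Big\{\frac{\norm F_p^p}{(nh^d)^{p-1}}
+\frac{\norm F_2^p\norm f_{p/2}^{p/2}}{(nh^d)^{p/2}}\Big\}.
\]
The claim follows from \eqref{eq:crude} and $p-1\ge p/2$.
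\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Take $B$ from Lemma~\ref{lem:var} with $\K=\{K\}$ and $F=|K|$. The
stated bandwidth satisfies $dh^\beta=B^{2\beta}\psi_{nd}$ and
$nh^d=B^{2d}\psi_{nd}^{-2}\ge4^d/d^2\ge1$. By Lemmas~\ref{lem:bias}
and~\ref{lem:var}, the risk is at most
$AB^{2\beta}\rho^{d-1}\psi_{nd}+\psi_{nd}$.
\end{proof}

This proof also covers $0<\beta\le1$, where \eqref{eq:taylor} holds by
definition.

To remove the factor $d$, we use a Poincar\'e inequality in which the
mean is replaced by finitely many test functions. These need not
integrate to one.

\begin{lemma}\label{lem:poincare}
There is a family $\K$ of at most $17^{4^d}$ functions on $Q=[0,1]^d$,
each bounded in absolute value by $8^d$, such that every
$g\in W^{1,p}(Q)$ satisfies
\[
\norm g_{L^p(Q)}\le2\max_{K\in\K}\Big|\int_QKg\Big|+2pD,
\qquad\text{where}\quad
D^p=\frac1d\sum_{j=1}^d\norm{\partial_jg}_{L^p(Q)}^p.
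\]
\end{lemma}

\begin{proof}
All norms here are on $Q$. Let $\phi_k$, $k\in\{0,1,\dots\}^d$, be the
orthonormal basis of normalized products $\prod_j\cos(\pi k_jx_j)$.
Let $V$ be the span of those with $\sum_jk_j\le d$, and let $\Pi$ be
the orthogonal projection onto $V$. Then
$\dim V=\binom{2d}d\le4^d$. Since $\phi_k^2\le2^d$, every $w$ in the
unit ball of $V$ has $w^2\le8^d$. By comparison of volumes, that ball
contains a $1/8$-net $W$ with at most $17^{4^d}$ points. Set
\[
\K=\{\Phi(w):w\in W\},\qquad\Phi(t)=\sgn(t)|t|^{2-2/p}.
\]
These functions are bounded by $8^d$, as $|\Phi(t)|\le\max(1,t^2)$.

Normalize $\norm g_p=1$ and put $v=\sgn(g)|g|^{p/2}$. Then
$\norm v_2=1$ and $\int g\,\Phi(v)=1$. The chain rule and H\"older's
inequality give $\norm{\partial_jv}_2\le\frac p2\norm{\partial_jg}_p$.
Integration by parts against $\sin(\pi k_jx_j)$ and Bessel's
inequality give
$\pi^2\sum_kk_j^2\langle v,\phi_k\rangle^2\le\norm{\partial_jv}_2^2$.
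Every frequency omitted from $V$ has $\sum_jk_j^2>d$, so
\[
\norm{v-\Pi v}_2
\le\frac1\pi\Big(\frac1d\sum_j\norm{\partial_jv}_2^2\Big)^{1/2}
\le\frac{pD}4 .
\]
Hence some $w\in W$ has $\norm{v-w}_2\le1/8+pD/4$. Since
$|g|=|v|^{2/p}$ and $|\Phi'(t)|\le2|t|^{1-2/p}$, the mean value
theorem and Cauchy--Schwarz give
\[
1-\int g\,\Phi(w)=\int g\,\big(\Phi(v)-\Phi(w)\big)
\le2\int(|v|+|w|)\,|v-w|\le4\norm{v-w}_2\le\frac12+pD .
\]
Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\K$ from Lemma~\ref{lem:poincare}, extended by zero outside $Q$.
Let $g$ be a difference of two members of $\N$. Then $[g]\le2C$, and
$g\in L^p$ by \eqref{eq:crude}. Choose $c_0,\dots,c_\ell$ so that
$\sum_ic_iP(i)=P'(0)$ for all polynomials $P$ of degree at most
$\ell$. By \eqref{eq:taylor},
$\norm{\sum_ic_ig(\cdot+ite_j)-t\partial_jg}_p\le At^\beta$ for $t>0$.
So there is a constant $A_1=A_1(\beta,C)$ with
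\begin{equation}\label{eq:landau}
t\norm{\partial_jg}_p\le A_1(\norm g_p+t^\beta).
\end{equation}
Apply Lemma~\ref{lem:poincare} to $y\mapsto g(x-hy)$ and take $L^p$
norms in $x$. This gives
\[
\norm g_p\le2\norm g_{\K,h}+2ph\max_j\norm{\partial_jg}_p .
\]
By \eqref{eq:landau} with $t=4pA_1h$, the last term is at most
$(\norm g_p+t^\beta)/2$. Therefore
\begin{equation}\label{eq:interp}
\norm g_p\le4\norm g_{\K,h}+Ah^\beta .
\end{equation}

Now let $\hat f\in\N$ minimize $\norm{P_n-\hat f}_{\K,h}$ over $\N$ to
within $h^\beta$. The seminorm is continuous on $L^p$, so the first
suitable member of a fixed dense sequence in $\N$ is a measurable
choice. By the triangle inequality,
$\norm{\hat f-f}_{\K,h}\le2\norm{P_n-f}_{\K,h}+h^\beta$.
Lemma~\ref{lem:var} applies with $F=8^d\mathbf 1_Q$ and $B_0=12$. With
its constant $B$, set $h=B^2n^{-1/(2\beta+d)}$, so that
$nh^d=B^{2d}r_{nd}^{-2}\ge1$. Then \eqref{eq:interp} gives
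\[
\E_f\norm{\hat f-f}_p\le8B^d(nh^d)^{-1/2}+Ah^\beta
=(8+AB^{2\beta})\,r_{nd}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that $a\,r_{nd}\le R_{nd}\le A\,r_{nd}$ for all $n$ and
$d$. Compared with \citet{McDonald2017}, the lower bound dispenses
with the Varshamov--Gilbert code, the multiple-hypothesis
Kullback--Leibler lemma, the sup-norm control of the perturbations and
the threshold $n^*$. The bias calculation uses Taylor's formula in one
variable only. Lemma~\ref{lem:poincare} is needed just for the
improvement from $\psi_{nd}$ to $r_{nd}$.

One step at which the original lower bound fails is its
Kullback--Leibler condition. That condition asks for a positive
multiple of $m^{-2\beta-d}$ to be at most $1/(8n)$, which bounds $m$
from below. It is rewritten there as a bound from above, and the final
choice of $m$ is checked against the reversed inequality.

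It remains to justify the conditions in Theorem~\ref{thm:kernel}.
Square integrability of the kernel is not enough when $p>2$: if
$G\ge0$ lies in $L^2$ but not in $L^p$, the loss is infinite. For the
role of $\rho$, let $\widetilde G(\theta)=\int G(u)e^{-i\theta u}du$.
We claim that for fixed $d$ and $\theta>0$, and all small $h$,
\begin{equation}\label{eq:bad}
\sup_{f\in\N}\E_f\norm{\hat f_h-f}_p\ge\frac C{32}\,|\zeta|\,(h/\theta)^\beta,
\qquad\zeta=\widetilde G(\theta)^d-1.
\end{equation}
Put $\lambda=\theta/h$, $z=\sum_jx_j$ and
$g=f_0\sin(\lambda z)/\norm{f_0}_p$, with $f_0$ as in
Section~\ref{sec:lower}. For small $h$, Leibniz's rule and
\eqref{eq:smooth} give $[g]\le4\lambda^\beta$. Since $g$ is odd and
$g/f_0$ is bounded uniformly in $h$, the function
$f_1=f_0+\frac C8\lambda^{-\beta}g$ belongs to $\N$ for small $h$. By
continuity of translations,
\[
K_h*g-g=\frac{f_0}{\norm{f_0}_p}\operatorname{Im}(\zeta e^{i\lambda z})+o(1)
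\quad\text{in }L^p\text{ as }h\to0 .
\]
Jensen's inequality for the density $f_0^p/\norm{f_0}_p^p$ and the
Riemann--Lebesgue lemma show that the norm of the right side has lower
limit at least $|\zeta|/\sqrt2$. So one of $f_0,f_1$ has bias at least
$C|\zeta|\lambda^{-\beta}/32$ for small $h$. The risk is at least the
bias, which proves \eqref{eq:bad}.

At McDonald's bandwidth, $h^\beta$ is a constant multiple of
$\psi_{nd}/d$. If $|\widetilde G(\theta)|>1$ for some $\theta$, then
for large $n$ the risk exceeds $\psi_{nd}$ by a factor exponential in
$d$. Such kernels exist for every $\beta$: take $\widetilde G$ real,
smooth, even and compactly supported, equal to $1$ near $0$ and to $2$
at $1$. When $p=2$ we have $\rho=\sup|\widetilde G|$, so $\rho=1$ is
then exactly the condition under which McDonald's upper bound is
uniform in $d$. For the Gaussian kernel and $\beta=2$, taking
$\theta=d^{-1/2}$ in \eqref{eq:bad} gives risk at least $adh^2$. Thus
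$\psi_{nd}$ does describe that estimator at that bandwidth for large
$n$, although it is not the minimax rate.

The estimator in Theorem~\ref{thm:upper} is not practical, whereas for
$p=\beta=2$ the single kernel of Section~\ref{sec:main} is already
rate optimal. We do not know whether a linear estimator can attain
$r_{nd}$ uniformly in $d$ when $p>2$.

\end{document}
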